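# Discrete-time Approximation of Partially Observed Control without a Reference Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time discretization of a controlled diffusion of which only some coordinates are observed. Every coefficient, including the intensity of the observation noise and its correlation with the signal, may depend on the hidden state, the observation and the control. The reference probability method is then unavailable. We assume bounded, sufficiently regular data and uniform ellipticity, and define the value over step policies. We consider locally consistent schemes with Gaussian observation noise and bounded normalized fifth moments. Their values converge whenever the normalized third moment $\kappa_h$ of the hidden increments tends to zero. Moreover, every discrete policy can be run on the diffusion with an error $O(\kappa_h+h^{1/4})$, both in the reward and in total variation for the whole record fed to the policy. Examples show that both terms are attained, so local consistency alone does not imply convergence. Further examples show that the Euler scheme can fail without ellipticity, and that convergence from below can be arbitrarily slow.

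## 1. Introduction

The control of diffusions under partial observation is a classical subject; see Fleming and Pardoux [7], El Karoui, Nguyen and Jeanblanc-Picqué [6], and Bensoussan [2]. Most of the theory assumes that the observation noise does not depend on the hidden state. We study approximation when this assumption is dropped.

Let $(B,W)$ be a standard Brownian motion in $\mathbb R^d\times\mathbb R^k$, and let $A$ be a compact metric space. The signal $X$ and the observation $Y$ satisfy

$$
\begin{cases}
dX_t=b\,dt+\sigma\,dB_t+\rho\,dW_t, & X_0=x_0,\\
dY_t=p\,dt+\gamma\,dW_t, & Y_0=0,
\end{cases}\tag{1.1}
$$

where all five coefficients are evaluated at $(t,X_t,Y_t,u_t)$. A *step policy* consists of deterministic times $0=s_0<\dots<s_N=T$ and Borel maps $\phi_j:C([0,s_j];\mathbb R^k)\to A$. It applies $u_t=\phi_j(Y|_{[0,s_j]})$ on $[s_j,s_{j+1})$, so that (1.1) can be solved one interval at a time. Writing $\mathcal U$ for the set of step policies, we consider

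$$
V=\sup_{\phi\in\mathcal U}J(\phi),\qquad J(\phi)=\mathbb E\Big[\int_0^TK(t,X_t,Y_t,u_t)\,dt+G(X_T,Y_T)\Big].\tag{1.2}
$$

If $\gamma=I$, a change of measure turns $Y$ into a Brownian motion. If $\gamma$ depends on $x$, the laws of $Y$ given different signal paths are typically mutually singular. The quadratic variation of $Y$ reveals $\gamma(t,X_t,Y_t,u_t)$ exactly, the quadratic variation of that process reveals further functions of $X_t$, and so on. This happens with hidden stochastic volatility, and with sensors whose accuracy depends on the position of the target. Noise-free outputs are also included: a channel $dY'=e^{g(X)}dW'$ gives the controller the path of $g(X)$ together with an independent Brownian motion. For filtering with such observations, see Crisan, Kouritzin and Xiong [4].

For $\gamma=I$, $\rho=0$ and an uncontrolled sensor, Li, Tan and Tang [14] proved convergence of discrete-time values under local consistency in the sense of Kushner and Dupuis [12]. This means that the first two moments of the increments are correct. Pradhan and Yüksel [15] and Demirci, Pradhan and Yüksel [5] proved near-optimality of policies obtained from sampled, Euler and finite models. Laurière, Tan and Yang [13] combined time discretization with particles. In these works the observation noise does not depend on the signal. We know of no earlier convergence theorem for the general system (1.1).

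We prove such a theorem for uniformly elliptic systems with regular coefficients. It needs a consistency condition on the *third* moment of the hidden increments, and we show that this condition cannot be dropped.

The reason is as follows. Each normalized increment of $Y$ now carries information of order one about $X$. An average over $m$ steps has precision $m^{-1/2}$, while the signal moves by $\sqrt{mh}$. These balance at $m\approx h^{-1/2}$, so the controller resolves about $h^{-1/2}$ block increments of the hidden chain. A skewness $\kappa$ in one step leaves a skewness $\kappa h^{1/4}$ in a block. A sample of size $h^{-1/2}$ is just large enough to detect it. Thus a skewed scheme can give the controller information that the diffusion does not contain.

These scales are known in high-frequency statistics; see Gloter and Jacod [8]. Wang [16] and Brown, Wang and Zhao [3] compared particular uncontrolled volatility models with their diffusion limits. Konakov, Mammen and Woerner [10] obtained total variation estimates, in which skewness also matters, for uncontrolled chains observed fully on a coarser grid. Here the state is hidden, every step is observed, and the estimate must hold for all measurable feedbacks.

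The proof combines Lindeberg's replacement method with a Bismut-type integration by parts, a combination also used by Bally and Rey [1]. Uniform derivative bounds would give a total error of order one, even for symmetric schemes. We instead bound derivatives by a local conditional standard deviation, and then show that the corresponding variances are summable along the scheme itself.

Section 2 describes the schemes and states the results. Section 3 gives a finite scheme and the counterexamples. Section 4 proves a total variation estimate, and Section 5 deduces the convergence theorem.

Throughout, $c,C>0$ may change from line to line, but do not depend on $h$ or on the policy. We write $d_{TV}$ for total variation distance and $\|\cdot\|_q$ for the $L^q$ norm.

## 2. Discrete-time approximation of the control problem

We make the following assumptions.

**(A1)** The functions $b,\sigma,\rho,p,\gamma$ are bounded and continuous. Uniformly in the other variables, they are $\frac12$-Hölder in $t$, Lipschitz in $y$, and $C^4$ in $x$ with bounded derivatives.

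**(A2)** The $d\times d$ matrix $\sigma$ satisfies $\sigma\sigma^{\mathrm T}\ge cI$. The $k\times k$ matrix $\gamma$ is symmetric and $\gamma\ge cI$.

**(A3)** The rewards $K,G$ are bounded, continuous and uniformly Lipschitz in $(x,y)$, and $K$ is uniformly $\frac12$-Hölder in $t$.

The triangular form of (1.1) is no restriction. Given a uniformly elliptic covariance matrix with blocks $a_{ij}$, take $\gamma=a_{22}^{1/2}$, $\rho=a_{12}\gamma^{-1}$ and $\sigma=(a_{11}-\rho\rho^{\mathrm T})^{1/2}$.

### 2.1. The schemes

Let $h=T/n\le1$ and $t_i=ih$. Take independent random variables $U_i$, uniform on $[0,1]$, and $\eta_i\sim\mathcal N(0,I_k)$. Given a Borel kernel $H_h$, start from $(x_0,0)$ and set

$$
\begin{aligned}
X^h_{i+1}&=X^h_i+H_h(t_i,X^h_i,Y^h_i,u_i,U_{i+1})+\sqrt h\,\rho\,\eta_{i+1},\\
Y^h_{i+1}&=Y^h_i+\sqrt h\,Z^h_{i+1},\qquad Z^h_{i+1}=\sqrt h\,p+\gamma\,\eta_{i+1}.
\end{aligned}\tag{2.1}
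$$

The coefficients are evaluated at $(t_i,X_i^h,Y_i^h,u_i)$. A discrete policy $\phi\in\mathcal U_h$ is a sequence of Borel maps, with $u_i=\phi_i(Z^h_1,\dots,Z^h_i)$. Put

$$
J_h(\phi)=\mathbb E\Big[h\sum_{i<n}K(t_i,X^h_i,Y^h_i,u_i)+G(X_n^h,Y_n^h)\Big],\qquad V_h=\sup_{\phi\in\mathcal U_h}J_h(\phi).
$$

**Assumption 2.1.** For all $(t_i,x,y,a)$, the variable $\xi=h^{-1/2}(H_h(t_i,x,y,a,U_1)-bh)$ satisfies

$$
\mathbb E\xi=0,\qquad \mathbb E\,\xi\xi^{\mathrm T}=\sigma\sigma^{\mathrm T},\qquad \mathbb E|\xi|^5\le C.
$$

The *skewness* of the scheme is $\kappa_h=\sup_{t_i,x,y,a}|\mathbb E\,\xi^{\otimes3}|$.

**Example 2.1.** The Euler scheme has $\xi\sim\mathcal N(0,\sigma\sigma^{\mathrm T})$ and $\kappa_h=0$. We also have $\kappa_h=0$ if $\xi$ is $\sigma$ times a vector of independent fair signs.

**Example 2.2.** For $d=1$, the three-point kernel of [14] takes values in $\{0,\pm\Delta x\}$, with $\Delta x^2$ proportional to $h$. Since $H_h^3=\Delta x^2H_h$, it has $\kappa_h=O(h^{1/2})$.

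### 2.2. Running a discrete policy on the diffusion

To $\phi\in\mathcal U_h$ we associate a step policy $\Pi_h\phi$. Suppose that $Z_1,\dots,Z_i$ have been computed from $Y|_{[0,t_i]}$. Apply the action $u_i=\phi_i(Z_1,\dots,Z_i)$ on $[t_i,t_{i+1})$. On this interval write $\gamma_s=\gamma(s,X_s,Y_s,u_i)$, and similarly for the other coefficients. Define

$$
y_i=\sqrt h\sum_{j\le i}Z_j,\qquad e_i=Y_{t_i}-y_i,\qquad Z_{i+1}=h^{-1/2}\gamma_{t_i}\int_{t_i}^{t_{i+1}}\gamma_s^{-1}\,dY_s+e_i.\tag{2.2}
$$

The first term of $Z_{i+1}$ freezes the volatility during the step. The second keeps $y_i$ close to $Y_{t_i}$.

On each interval, $\gamma_s$ is the continuous positive square root of $d\langle Y\rangle_s/ds$, and the integral is a limit in probability of Riemann sums. Hence $Z_{i+1}$ is almost surely a Borel function of $Y|_{[0,t_{i+1}]}$. By induction, $\Pi_h\phi\in\mathcal U$.

### 2.3. Main results

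**Theorem 2.1.** *Let (A1)–(A3) and Assumption 2.1 hold.*

*(i) For every $h\le 1$ and every $\phi\in\mathcal U_h$,*

$$
d_{TV}\big(\mathcal L(Z_1^h,\dots,Z_n^h),\mathcal L(Z_1,\dots,Z_n)\big)+\big|J_h(\phi)-J(\Pi_h\phi)\big|\le C(\kappa_h+h^{1/4}).
$$

*In particular, $V_h\le V+C(\kappa_h+h^{1/4})$.*

*(ii) If $\kappa_h\to0$, then $V_h\to V$. If moreover $V_h-J_h(\phi^h)\to0$, then $J(\Pi_h\phi^h)\to V$.*

**Corollary 2.1.** *Under the same assumptions, suppose that $A$ is a single point and $\kappa_h\to0$. Let $\varphi$ be bounded and Lipschitz, and write $\mathbb E[\varphi(X_n^h)\mid Y^h]=f_h(Z^h_1,\dots,Z^h_n)$ with $|f_h|\le\|\varphi\|_\infty$. Then $f_h(Z_1,\dots,Z_n)\to\mathbb E[\varphi(X_T)\mid Y]$ in $L^2$.*

**Theorem 2.2.** *There are examples with $C^\infty$ data, satisfying (A1), (A3) and Assumption 2.1, with the following properties.*

*(a) (A2) holds, and for each $\epsilon\in(0,1]$ there is a scheme with $\kappa_h=3\epsilon/8$ and $\liminf_{h\to0}V_h\ge V+c\epsilon$.*

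*(b) (A2) holds, $\kappa_h=0$, and $V_h\ge V+ch^{1/4}$ for all small $h$.*

*(c) $\gamma\ge1$, $\sigma$ is degenerate, and the Euler scheme satisfies $\liminf_{h\to0}V_h>V$.*

*(d) Given any positive sequence $\delta_n\to0$, there is a problem satisfying (A2), with $T=1$, whose Euler scheme satisfies $V-V_{1/n}\ge\delta_n$ for all large $n$.*

**Remark 2.1.** In the setting of [14], step policies give the same value as strong and relaxed controls [14, Section 4], so (1.2) agrees with the usual definition. Theorem 2.1 does not contain the theorem of [14], which allows degenerate signals, less regular data and non-Gaussian observation noise. Part (c) shows that ellipticity cannot simply be removed in our setting. Part (a) does not say that a skewed scheme fails for every problem, and we do not identify the limit of a general skewed scheme.

## 3. An implementable scheme and the counterexamples

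### 3.1. A finite model

Round each increment $\sqrt hZ_i^h$ to a nearest point of the finite set $h^2\mathbb Z^k\cap[-1,1]^k$, and let the controller see only the rounded values. Theorem 2.1 remains true for this smaller class of policies. Part (i) covers all policies, and Section 5.3 proves (ii) for both classes.

Suppose now that $A$ is finite, $\rho=0$, the data and the kernel do not depend on $y$, and $H_h$ takes finitely many values. The rounded model is then a finite partially observed Markov decision problem. Let $P_i(x'|x,a)$ be its transition probabilities and $Q_i(o|x,a)$ its observation probabilities. Its value is $\mathcal V_0(\delta_{x_0})$, where $\mathcal V_n(\pi)=\pi(G)$ and, for finite measures $\pi$,

$$
\mathcal V_i(\pi)=\max_{a\in A}\Big\{h\,\pi(K(t_i,\cdot,a))+\sum_o\mathcal V_{i+1}\Big(\sum_x\pi(x)Q_i(o|x,a)P_i(\cdot|x,a)\Big)\Big\}.
$$

This is a finite recursion. We make no claim about its efficiency.

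### 3.2. Proof of Theorem 2.2 (a) and (b)

**The problem.** Let $d=k=T=2$, $A=[-1,1]$, $x_0=0$, $b=p=0$, $\rho=0$ and $\sigma=I$. Choose a smooth, strictly increasing function $g$ that equals $\arcsin$ on $[-0.9,0.9]$. Put $\psi_1=g\circ\sin$, $\psi_2=g\circ\cos$, and

$$
\gamma=\operatorname{diag}\big(e^{\psi_1(x^1)},e^{\psi_2(x^1)}\big),\qquad K=a\sin x^2,\qquad G=0.
$$

Here $x^1,x^2$ are the coordinates of $x$. The Brownian motion $X^2$ is independent of $Y$, so $V=0$.

**The schemes.** Define measures on $\{-2,-1,0,1,2\}$ by

$$
\nu_0=\tfrac1{32}(2,8,12,8,2),\qquad \nu_3=\tfrac1{32}(-1,2,0,-2,1),\qquad \nu_4=\tfrac1{32}(1,-4,6,-4,1).
$$

The measure $\nu_0$ is symmetric with variance one. For $r\in\{3,4\}$, the moments of $\nu_r$ of order less than $r$ vanish. Its $r$-th moment is $\beta_3=3/8$ or $\beta_4=3/4$.

Let $\xi^2$ be standard normal. Independently, let $\xi^1$ have law $\nu_0+\epsilon\sin(x^2)\,\nu_r$. Then $\kappa_h=3\epsilon/8$ if $r=3$, and $\kappa_h=0$ if $r=4$. We omit the superscript $h$ in the rest of this proof.

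**The statistic.** We use local averages, as in the pre-averaging method [9]. For $l=1,2$,

$$
\log|Z^l_{i+1}|-\mathbb E\log|\eta_1^l|=\psi_l(X_i^1)+\varepsilon^l_{i+1},\tag{3.1}
$$

where the errors are i.i.d., centered, and have all moments. Let $m=\lceil h^{-1/2}\rceil$. Consider the first $\lfloor1/(3mh)\rfloor$ blocks of $3m$ consecutive steps. There are at most $m/3$ of them, and they end by time $1$.

In block $j$, average (3.1) over the first third. Let $\hat x\in\mathbb R/2\pi\mathbb Z$ parametrize a point of the simple closed curve $(\psi_1,\psi_2)$ nearest to this average. Since $\sin(\pi/4+0.3)<0.9$, we can choose an index $l$ and a sign $s$ such that $s\psi_l$ has slope one within distance $0.3$ of $\hat x$. Let $\Delta_j$ be $s\sqrt m$ times the average of channel $l$ over the last third, minus the same expression for the middle third.

The oscillation of $X^1$ in a block and the averaged errors are $O(m^{-1/2})$ in every $L^q$. By Markov's inequality, outside an event of probability $O(h)$, the process $X^1$ stays within $0.3$ of $\hat x$ throughout every block. On this event, $\Delta_j$ equals

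$$
\tilde\Delta_j=m^{-1/2}\sum_{i\in\text{middle third}}(X^1_{i+m}-X^1_i)+\chi_j=\sum_{i\in\text{block }j}c_i\,\xi^1_{i+1}+\chi_j ,
$$

where $\chi_j$ is the contribution of the errors. The weights $c_i\ge0$ are deterministic and form a tent of height $\sqrt{mh}$ and width $2m$. Thus $\sum c_i^r\asymp m^{1-r/2}$ in each block.

The variable $\chi_j$ is symmetric, and its conditional law does not depend on $(l,s)$. It is therefore independent of $X$ and of the earlier errors. Given the path $X^2$, the $\tilde\Delta_j$ are consequently independent, with bounded moments of every order.

The moments of $\xi^1$ of order below $r$ do not depend on $X^2$. Expanding the $r$-th power gives

$$
\mathbb E[\tilde\Delta_j^r\mid X^2]=\alpha_h+\epsilon\beta_r\sum_{i\in\text{block }j}c_i^r\sin X^2_i
$$

for a bounded deterministic number $\alpha_h$. Put $S=m^{-1/2}\sum_j(\Delta_j^r-\alpha_h)$, define $\tilde S$ likewise, and let $\mu=\mathbb E[\tilde S\mid X^2]$. For a real Brownian motion and $s\le t$, we have $\mathbb E[\sin B_s\sin B_t]=\frac12e^{-(t-s)/2}(1-e^{-2s})$. With $\delta=\epsilon h^{(r-3)/4}$, it follows that for small $h$

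$$
|\mu|\le C\delta,\qquad \mathbb E[\mu\sin X_i^2]\ge c\delta\quad\text{for }1\le t_i\le2.\tag{3.2}
$$

**The policy.** Use the action $0$ before time $1$ and $\sin(\tau S)$ afterwards, where $\tau\in(0,1]$ is fixed. Expanding the logarithm of the conditional characteristic function of each summand gives

$$
\mathbb E[e^{\mathrm i\tau\tilde S}\mid X^2]=\exp\big(\mathrm i\tau\mu-\tau^2\varsigma+O(\tau^3h^{1/4})\big),\qquad 0\le\varsigma\le C .
$$

The imaginary part is $\tau\mu+O(\tau^3(\delta+h^{1/4}))$. By (3.2),

$$
V_h\ge c\tau\delta-C\tau^3(\delta+h^{1/4})-Ch.
$$

Take $\tau$ small. The choice $r=3$ proves (a), and the choice $r=4$, $\epsilon=1$ proves (b). ∎

### 3.3. Proof of Theorem 2.2 (c)

Let $d=T=2$, $k=1$, $A=[-1,1]$, $x_0=0$, $p=G=0$ and $\rho=0$. With a real Brownian motion $B$, take

$$
dX^1=dB,\qquad dX^2=\cos X^1\,dB-\tfrac12\sin X^1\,dt,
$$

$$
\gamma^2=2+\sin(x^2-\sin x^1),\qquad K=a\,(e^{-2t}-\cos2x^1).
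$$

Then $X^2=\sin X^1$ and $Y=\sqrt2\,W$, so $V=0$.

For the Euler scheme driven by $B$, Taylor's formula gives, uniformly in $i$,

$$
X_i^{h,2}-\sin X_i^{h,1}=\tfrac12\sum_{j<i}\sin B_{t_j}\,\big((B_{t_{j+1}}-B_{t_j})^2-h\big)+O_{\mathbb P}(h).
$$

By Donsker's theorem, the partial sums of $((B_{t_{j+1}}-B_{t_j})^2-h)/\sqrt{2h}$ converge, jointly with $B$, to an independent Brownian motion $\beta$. Stochastic integrals converge in law when the integrands converge jointly with $L^2$-bounded martingale integrators [11, Theorem 2.2]. Therefore, jointly with $B$,

$$
S_h:=\sqrt h\sum_{t_i\le1}\big((Z_i^h)^2-2\big)\ \Rightarrow\ S=\frac1{\sqrt2}\int_0^1(1-s)\sin B_s\,d\beta_s+\sqrt8\,\zeta,
$$

where $\zeta$ is an independent standard normal variable. For $t\ge1$,

$$
\mathbb E\big[S^2(e^{-2t}-\cos2B_t)\big]=\frac14\int_0^1(1-s)^2e^{-2(t-s)}\operatorname{Var}(\cos2B_s)\,ds>0 .
$$

Use the action $0$ before time $1$ and $\min(S_h^2/L,1)$ afterwards. For large fixed $L$, the reward of this policy has a positive limit. ∎

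### 3.4. Proof of Theorem 2.2 (d)

Put $s_n=\min\{1,(\delta_n+n^{-1/2})^{1/3}\}$. Since $s_n\to0$, there is a smooth nondecreasing function $g:[0,1]\to[0,1]$, positive on $(0,1]$, with $g(s_n)\le1/n$ for all $n$. Take $d=k=1$, $A=[-1,1]$, $X=B$, $p=G=0$, $\gamma^2=2+g(t)\sin x$ and $K=a\sin x$.

The quadratic variation of $Y$ reveals $\sin B_t$ for $t>0$. Hence $V=\int_0^1\mathbb E|\sin B_t|\,dt$.

For the Euler scheme and $t_i\le s_n$, compare the law of $(B,Z_1^h,\dots,Z_i^h)$ with its law when $g=0$. The relative entropy is at most $Cng(s_n)^2\le C/n$. Pinsker's inequality then gives $\mathbb E[u_i\sin B_{t_i}]\le Cn^{-1/2}$ for every policy. At later times this expectation is at most $\mathbb E|\sin B_{t_i}|$. Thus

$$
V-V_{1/n}\ge cs_n^{3/2}-Cn^{-1/2}\ge\delta_n
$$

for large $n$. ∎

## 4. Comparison with a conditionally Gaussian chain

Fix $h=T/n\le1$, and put

$$
\lambda=h^{-1/4},\qquad m=\lceil h^{-1/2}\rceil+1\le3\lambda^2 .
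$$

A *state* at time $i$ is $\Xi_i=(X_i,O_1,\dots,O_i)$. Here $X_i\in\mathbb R^d$ is hidden, and the outputs $O_j$ lie in a fixed Euclidean space. The symbol $\nabla$ denotes differentiation in the hidden coordinate, with the outputs held fixed.

### 4.1. The reference chain and its perturbations

The *reference chain* starts from $x_0$ and is defined for all $i\ge0$. Given the past,

$$
\omega_{i+1}:=\big(h^{-1/2}(X_{i+1}-X_i),\,O_{i+1}\big)\sim\mathcal N\big(\mu_i(\Xi_i),\Sigma_i(\Xi_i)\big).
$$

The functions $\mu_i,\Sigma_i$ are Borel, are $C^4$ in the hidden coordinate, and satisfy

$$
cI\le\Sigma_i\le CI,\qquad |\nabla^r\mu_i|+|\nabla^r\Sigma_i|\le C\quad(1\le r\le4).\tag{4.1}
$$

No continuity in the outputs is assumed. In this section $P_i$ denotes the transition operator of this chain from time $i$ to time $i+1$.

**Definition 4.1.** Let $(\Xi_i)_{i\le n}$ start from $x_0$ and be adapted to a filtration $(\mathcal F_i)$. Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$.

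1. The process is of *type I* if, given $\mathcal F_i$, the pair $(X_{i+1},O_{i+1})$ has the law of $(\zeta+\sqrt h\,\xi,O)$, while the reference step from $\Xi_i$ has the law of $(\zeta+\sqrt h\,\xi',O)$. Here $\xi,\xi'$ are independent of $(\zeta,O)$, centered, and have the same covariance. Their fifth absolute moments are at most $C$, and their third moment tensors differ by at most $\kappa\le C$.

2. The process is of *type II* if $X_{i+1}=\bar X_{i+1}+R_{i+1}$, where $(\bar X_{i+1},O_{i+1})$ has, given $\mathcal F_i$, the law of the reference step from $\Xi_i$, and
$$\mathbb E_i|R_{i+1}|^2\le Ch^2,\qquad |\mathbb E_iR_{i+1}|\le Ch^{3/2}.$$
In this case we set $\kappa=0$.

**Proposition 4.1.** *For a process of either type, the law of $(O_1,\dots,O_n)$ is within $C(\kappa+h^{1/4})$, in total variation, of its law under the reference chain.*

### 4.2. A derivative estimate

**Lemma 4.1.** *Let $\tau-i\in\{m-1,m\}$ and $i\le j\le\tau$. From a given state at time $i$, run two copies of the reference chain that coincide up to time $j$ and are conditionally independent afterwards. Let $\Xi,\Xi'$ be their states at time $\tau$. For bounded Borel $\Phi$, the function $F=\mathbb E\,\Phi(\Xi,\Xi')$ of the starting state is $C^4$ in the hidden coordinate, and*

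$$
|\nabla^rF|\le C\lambda^r\big(\operatorname{Var}\Phi(\Xi,\Xi')\big)^{1/2},\qquad1\le r\le4.
$$

*Proof.* Start from the hidden position $x+v$. In both copies, subtract $\theta_lv$ from the hidden position at time $l$, where $\theta_l=(\tau-l)/(\tau-i)$. The outputs and the terminal states are unchanged. The shifted chains start from $x$, and their steps are conditionally Gaussian with parameters

$$
\mu_l(X_l+\theta_lv,\cdot)+\Big(\frac{v}{(\tau-i)\sqrt h},\,0\Big),\qquad \Sigma_l(X_l+\theta_lv,\cdot).
$$

Since $(\tau-i)\sqrt h\ge1$, these parameters have bounded $v$-derivatives of orders $1$ to $4$.

List the at most $2m$ transitions in order: the common part, then the first branch, then the second. Let $\ell_e(v)$ be the log-likelihood ratio of transition $e$ with respect to $v=0$, and let $\Lambda=\sum_e\ell_e$. Then

$$
F(x+v,\cdot)=\mathbb E\big[\Phi(\Xi,\Xi')\,e^{\Lambda(v)}\big],
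$$

where the expectation is taken for $v=0$.

Let $\zeta_e$ be the standardized innovations, which are i.i.d. standard normal. For $|v|\le1$ and $1\le r\le4$,

$$
|\ell_e(v)|\le C|v|(1+|\zeta_e|^2),\qquad |\partial_v^r\ell_e(v)|\le C(1+|\zeta_e|^2).
$$

These bounds justify differentiating under the expectation near $v=0$. The scores $\partial_v\ell_e(0)$ are martingale differences. Burkholder's inequality and the triangle inequality therefore give

$$
\|\partial_v\Lambda(0)\|_8\le C\sqrt m\le C\lambda,\qquad \|\partial_v^r\Lambda(0)\|_8\le Cm\le C\lambda^r\quad(2\le r\le4).
$$

A derivative of order $r$ of $e^\Lambda$ at $0$ is a sum of products of at most four such factors, whose orders add up to $r$. Its $L^2$ norm is thus at most $C\lambda^r$. Its mean is zero, as the case $\Phi=1$ shows. The Cauchy–Schwarz inequality completes the proof. ∎

### 4.3. The error in one step

Fix a Borel function $f(O_1,\dots,O_n)$ with $|f|\le1$. Let $M_i$ be its conditional expectation under the reference chain, as a function of the state at time $i$. Thus $M_i=f$ for $i\ge n$. For $j\ge i$ let $Q_{i,j}=P_i\cdots P_{j-1}(M_j^2)$, so that $Q_{i,i}=M_i^2$. Define

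$$
v_i=Q_{i,i+m}-M_i^2,\qquad w_{i+1}=\big(Q_{i+1,i+m}-M_{i+1}^2\big)^{1/2},\qquad L_i=\frac1m\sum_{j=i}^{i+m-1}Q_{i,j}.
$$

The functions $v_i$ and $w_{i+1}^2$ are the conditional variances of $M_{i+m}$ at times $i$ and $i+1$. All three functions take values in $[0,1]$, and

$$
P_iw_{i+1}^2\le v_i,\qquad P_iL_{i+1}-L_i=v_i/m.\tag{4.2}
$$

Apply Lemma 4.1 from time $i+1$, with $\tau=i+m$. The choice $\Phi=M_\tau(\Xi)$ gives $F=M_{i+1}$. The choice $\Phi=M_\tau(\Xi)M_\tau(\Xi')$, with branching at time $j$, gives $F=Q_{i+1,j}$. In both cases $\operatorname{Var}\Phi\le4w_{i+1}^2$. Consequently

$$
|\nabla^rF|\le C\lambda^rw_{i+1}\quad(1\le r\le4)\tag{4.3}
$$

holds for each of $F=M_{i+1},\ M_{i+1}^2,\ L_{i+1},\ w_{i+1}^2$. The last case shows that $w_{i+1}$ is $C\lambda$-Lipschitz in the hidden coordinate: differentiate $(w_{i+1}^2+\delta)^{1/2}$ and let $\delta\to0$. Applying the lemma from time $i$ also gives

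$$
|\nabla M_i|\le C\lambda\sqrt{v_i}.\tag{4.4}
$$

From now on $(\Xi_i)$ is the perturbed process, and functions of the state are evaluated along it. Put

$$
D_iF=\mathbb E_iF(\Xi_{i+1})-P_iF(\Xi_i),\qquad \alpha_i=\sqrt{v_i}+h^{1/4}.
$$

**Lemma 4.2.** *Let $F$ be bounded and satisfy (4.3). For type I,*

$$
|D_iF|\le C(\kappa+h^{1/4})\,h^{3/4}\alpha_i.\tag{4.5}
$$

*For either type,*

$$
|D_iF|\le Ch^{3/4}\alpha_i.\tag{4.6}
$$

*For type II, (4.6) needs only the case $r=1$ of (4.3).*

*Proof.* We suppress the past outputs and write $w=w_{i+1}$.

For type I, the Lipschitz bound on $w$ and (4.2) give $\mathbb E\,w(\zeta,O)\le\sqrt{v_i}+C\lambda\sqrt h\le C\alpha_i$. Expand $F(\zeta+\sqrt h\xi,O)$ and $F(\zeta+\sqrt h\xi',O)$ around $\zeta$. The terms of order at most two have equal expectations. The expectations of the third-order terms differ by at most $C\kappa h^{3/2}\lambda^3\alpha_i$. The remainder for $\xi$ is bounded by

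$$
Ch^2\lambda^4|\xi|^4\big(w(\zeta,O)+\lambda\sqrt h\,|\xi|\big),
$$

whose expectation is at most $Ch\alpha_i$. The same holds for $\xi'$. This proves (4.5), and hence (4.6).

For type II, the mean value theorem and (4.2) give

$$
|D_iF|\le C\lambda\,\mathbb E_i\Big[|R_{i+1}|\big(w(\bar X_{i+1},O_{i+1})+\lambda|R_{i+1}|\big)\Big]\le C\lambda h\sqrt{v_i}+C\lambda^2h^2\le Ch^{3/4}\alpha_i .\qquad∎
$$

### 4.4. Proof of Proposition 4.1

For any bounded functions $F_i$ of the state,

$$
\mathbb EF_n-F_0=\sum_{i<n}\mathbb E\big[P_iF_{i+1}-F_i+D_iF_{i+1}\big].\tag{4.7}
$$

Since $P_iM_{i+1}=M_i$, we must bound $\mathbb Ef-M_0=\sum_{i<n}\mathbb ED_iM_{i+1}$.

**Step 1: the local variances are summable.** Let $\Theta=h^{1/2}\sum_{i<n}\mathbb E\alpha_i^2$, which is finite. By Cauchy–Schwarz,

$$
h^{3/4}\sum_{i<n}\mathbb E\alpha_i\le\sqrt{T\Theta}.
$$

Use (4.7) with $F_i=L_i$. By (4.2) and (4.6), $m^{-1}\sum_{i<n}\mathbb Ev_i\le1+C\sqrt\Theta$. Since $\alpha_i^2\le2v_i+2h^{1/2}$, we get $\Theta\le C(1+\sqrt\Theta)$, and so $\Theta\le C$. Therefore

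$$
\sum_{i<n}\mathbb Ev_i\le C\lambda^2,\qquad h^{3/4}\sum_{i<n}\mathbb E\alpha_i\le C.\tag{4.8}
$$

For type I, (4.5) and (4.8) give $|\mathbb Ef-M_0|\le C(\kappa+h^{1/4})$, as required.

**Step 2: the variance of the gradient.** Suppose now that the process is of type II. Put

$$
q_i=P_i(M_{i+1}^2)-M_i^2,\qquad g_i=P_i|\nabla M_{i+1}|^2-|P_i\nabla M_{i+1}|^2 .
$$

By (4.7) with $F_i=M_i^2$, together with (4.6) and (4.8), we have $\sum_{i<n}\mathbb Eq_i\le C$.

Write $M_i=P_iM_{i+1}$ as an integral in the variable $\omega_{i+1}$, and differentiate. This shows that $\nabla M_i-P_i\nabla M_{i+1}$ is the expectation of $M_{i+1}$ times the score of $\mathcal N(\mu_i,\Sigma_i)$. The score is centered and bounded in $L^2$ by (4.1). Hence

$$
|\nabla M_i-P_i\nabla M_{i+1}|\le C\sqrt{q_i}.
$$

Together with (4.4), this yields

$$
g_i\le P_i|\nabla M_{i+1}|^2-|\nabla M_i|^2+C\lambda\sqrt{v_iq_i}.
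$$

The function $\lambda^{-2}|\nabla M_{i+1}|^2$ is bounded by $C$ and satisfies (4.3) for $r=1$. Applying (4.6)–(4.8) to it, we obtain

$$
\sum_{i<n}\mathbb Eg_i\le C\lambda^2+C\lambda\Big(\sum_{i<n}\mathbb Ev_i\Big)^{1/2}\Big(\sum_{i<n}\mathbb Eq_i\Big)^{1/2}\le C\lambda^2.\tag{4.9}
$$

**Step 3: conclusion for type II.** Taylor's formula at $\bar X_{i+1}$ gives

$$
D_iM_{i+1}=\mathbb E_i\big[\nabla M_{i+1}(\bar X_{i+1},O_1,\dots,O_{i+1})\cdot R_{i+1}\big]+O(\lambda^2h^2).
$$

Subtract from the gradient its conditional mean $P_i\nabla M_{i+1}$, which has norm at most $C\lambda$. We get

$$
|D_iM_{i+1}|\le Ch\sqrt{g_i}+C\lambda h^{3/2}+C\lambda^2h^2 .
$$

By (4.9), $|\mathbb Ef-M_0|\le Ch\sqrt n\,\lambda+Cnh^{5/4}\le Ch^{1/4}$. ∎

## 5. Proof of the convergence result

Throughout this section, (A1)–(A3) and Assumption 2.1 hold. We may assume that $h$ is small, since otherwise Theorem 2.1(i) follows by enlarging $C$.

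Fix $\phi\in\mathcal U_h$. To recover the rewards from outputs, we add a noisy reading of the signal, which the policy does not see. With independent $\varepsilon_i\sim\mathcal N(0,I_d)$, let

$$
O^h_{i+1}=(Z^h_{i+1},\,X^h_i+\varepsilon_{i+1}),\qquad O_{i+1}=(Z_{i+1},\,X_{t_i}+\varepsilon_{i+1}).
$$

The first refers to the scheme under $\phi$, and the second to the diffusion under $\Pi_h\phi$.

As reference chain we take the Euler scheme under $\phi$. For $i<n$, its parameters are

$$
\mu_i=(\sqrt h\,b,\ \sqrt h\,p,\ x),\qquad \Sigma_i=\Gamma\Gamma^{\mathrm T},\qquad \Gamma=\begin{pmatrix}\sigma&\rho&0\\0&\gamma&0\\0&0&I\end{pmatrix}.
$$

The coefficients are evaluated at $\big(t_i,x,\sqrt h\sum_{j\le i}z_j,\phi_i(z_1,\dots,z_i)\big)$. For $i\ge n$, set $\mu_i=0$ and $\Sigma_i=I$. Then (4.1) holds uniformly in $\phi$.

The scheme (2.1) is of type I, with $\zeta=X_i^h+bh+\sqrt h\rho\eta_{i+1}$, $\xi'\sim\mathcal N(0,\sigma\sigma^{\mathrm T})$ and $\kappa=\kappa_h$. It remains to treat the diffusion.

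### 5.1. The diffusion is close to a process of type II

**Lemma 5.1.** *Under $\Pi_h\phi$, we have $\|e_i\|_6\le Ch^{3/4}$. The law of $(O_1,\dots,O_n)$ is within $Ch^{1/4}$, in total variation, of its law under the reference chain.*

*Proof.* **Step 1: tracking.** By (2.2),

$$
e_{i+1}=(1-\sqrt h)e_i+\int_{t_i}^{t_{i+1}}(\gamma_s-\gamma_{t_i})\big(\gamma_s^{-1}p_s\,ds+dW_s\big).
$$

In $L^6$, the martingale part of the integral is $O(h)$ and the drift part is $O(h^{3/2})$. Since $\sum_j(1-\sqrt h)^j\le h^{-1/2}$, the inequalities of Burkholder and Minkowski give

$$
\|e_i\|_6\le C(h\cdot h^{-1/4}+h^{3/2}h^{-1/2})\le Ch^{3/4}.\tag{5.1}
$$

The same proof applies if $W$ is given a bounded drift.

**Step 2: freezing the observation drift.** On $[t_i,t_{i+1})$ let $\vartheta_s=\gamma_s^{-1}p_s-\gamma_{t_i}^{-1}p_{t_i}$. This process is bounded, and $\mathbb E\int_0^T|\vartheta_s|^2ds\le Ch$. Let $\mathbb P'$ be the Girsanov measure under which $B$ and $W'=W+\int\vartheta\,ds$ are independent Brownian motions. By Pinsker's inequality, $d_{TV}(\mathbb P,\mathbb P')\le C\sqrt h$.

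Let $\mathcal F_i$ be generated by $(B,W)$ up to time $t_i$ and by $\varepsilon_1,\dots,\varepsilon_i$. Write $\Delta$ for increments over $[t_i,t_{i+1}]$, and put

$$
\bar X_{i+1}=X_{t_i}+b_{t_i}h+\sigma_{t_i}\Delta B+\rho_{t_i}\Delta W',\qquad R_{i+1}=X_{t_{i+1}}-\bar X_{i+1}.
$$

Then

$$
R_{i+1}=\int_{t_i}^{t_{i+1}}\Big[(b_s-b_{t_i}-\rho_s\vartheta_s)\,ds+(\sigma_s-\sigma_{t_i})\,dB_s+(\rho_s-\rho_{t_i})\,dW'_s\Big].
$$

Given $\mathcal F_i$, each integrand is $O(\sqrt h)$ in $L^4$. Hence

$$
\mathbb E'_i|R_{i+1}|^4\le Ch^4,\qquad |\mathbb E'_iR_{i+1}|\le Ch^{3/2}.\tag{5.2}
$$

We also have $Z_{i+1}=e_i+\sqrt h\,p_{t_i}+h^{-1/2}\gamma_{t_i}\Delta W'$. Under $\mathbb P'$, the vector

$$
\bar\omega_{i+1}=\big(h^{-1/2}(\bar X_{i+1}-X_{t_i}),\,O_{i+1}\big)
$$

is therefore Gaussian given $\mathcal F_i$. By the Lipschitz condition in $y$, its mean and covariance are within $C|e_i|$ of the reference parameters at the state $(X_{t_i},O_1,\dots,O_i)$.

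**Step 3: correcting the Gaussian parameters.** Let $\nu$ be the first index with $|e_i|>\sqrt h$. By (5.1),

$$
\mathbb P'(\nu<n)\le Cnh^{9/2}h^{-3}\le C\sqrt h.
$$

For $i<\nu$, let $\Lambda_{i+1}$ be the reference density divided by the conditional density of $\bar\omega_{i+1}$, evaluated at $\bar\omega_{i+1}$. For $i\ge\nu$, let $\Lambda_{i+1}=1$. For small $h$, the formulas for Gaussian densities give

$$
\mathbb E_i'\Lambda_{i+1}=1,\qquad \mathbb E'_i(\Lambda_{i+1}-1)^2\le C|e_i|^2,\qquad -\mathbb E'_i\log\Lambda_{i+1}\le C|e_i|^2 .
$$

Define $d\mathbb P''=\Lambda_1\cdots\Lambda_n\,d\mathbb P'$. The relative entropy of $\mathbb P'$ with respect to $\mathbb P''$ is at most $Cnh^{3/2}$. Hence $d_{TV}(\mathbb P',\mathbb P'')\le Ch^{1/4}$.

Under $\mathbb P''$ and on $\{i<\nu\}$, the vector $\bar\omega_{i+1}$ has exactly the reference conditional law. On the same event, (5.2) and Cauchy–Schwarz give

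$$
\mathbb E_i''|R_{i+1}|^2\le Ch^2,\qquad |\mathbb E''_iR_{i+1}|\le Ch^{3/2}+Ch|e_i|\le Ch^{3/2}.
$$

From time $\nu$ on, replace the process by the reference chain, using fresh randomness. Under $\mathbb P''$ the result is of type II. It agrees with the original process outside $\{\nu<n\}$, which has $\mathbb P''$-probability at most $Ch^{1/4}$. Proposition 4.1 and the triangle inequality complete the proof. ∎

### 5.2. Approximation by regular policies

We use the following standard consequence of (A1) and Gronwall's inequality. If adapted controls converge in $dt\otimes d\mathbb P$-measure on $[0,s]$, then the solutions of (1.1) converge uniformly on $[0,s]$ in probability.

Call a map $\psi:C([0,s];\mathbb R^k)\times[0,1)\to A$ *regular* if there are finitely many actions $a_l$ and a continuous partition of unity $(c_l)$ such that

$$
\psi(y,r)=a_l\quad\text{when}\quad\sum_{j<l}c_j(y)\le r<\sum_{j\le l}c_j(y).
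$$

Suppose that $Y^\ell\to Y$ in probability, and that $U'$ is uniform and independent of $Y$. Almost surely, $U'$ avoids the thresholds associated with $Y$. Hence

$$
\mathbb P\big(\psi(Y^\ell,U')=\psi(Y,U')\big)\to1.\tag{5.3}
$$

A *regular policy* applies $\psi_j(Y|_{[0,s_j]},U_j')$ on $[s_j,s_{j+1})$. Here the $\psi_j$ are regular, and the $U'_j$ are i.i.d. uniform and independent of $(B,W)$.

**Lemma 5.2.** *For every $\delta>0$, some regular policy has reward at least $V-\delta$.*

*Proof.* Take a step policy $(\phi_j)$ with reward at least $V-\delta/2$. We replace $\phi_{N-1},\dots,\phi_0$, in this order, by regular maps. At stage $j$, the law of $Y|_{[0,s_j]}$ does not depend on the replacement, and all later maps are already regular.

Approximate $\phi_j$ uniformly by a map with finitely many values. Then approximate the indicators of its level sets, in $L^1$ of that law, by a continuous partition of unity. This gives regular maps whose actions converge in probability to $\phi_j(Y|_{[0,s_j]})$.

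The paths then converge on $[0,s_{j+1}]$. By (5.3), the next action converges too, and we continue up to time $T$. So the rewards converge, and we can choose a replacement that loses at most $\delta/(2N)$. ∎

### 5.3. Proof of Theorem 2.1 and Corollary 2.1

**Proof of Theorem 2.1(i).** Proposition 4.1 and Lemma 5.1 give

$$
d_{TV}\big(\mathcal L(O^h_1,\dots,O^h_n),\mathcal L(O_1,\dots,O_n)\big)\le C(\kappa_h+h^{1/4}).\tag{5.4}
$$

This implies the total variation bound in (i).

For $i\ge m$, let $\hat X_i$ be the average of the signal readings in the outputs numbered $i-m+1,\dots,i$. For $i<m$, let $\hat X_i=x_0$. In both models, $\hat X_i$ differs from the signal at time $t_i$ by at most $C(m^{-1/2}+\sqrt{mh})\le Ch^{1/4}$ in $L^1$. The quantity

$$
h\sum_{i<n}K(t_i,\hat X_i,y_i,u_i)+G(\hat X_n,y_n)
$$

is a bounded function of the outputs. By (A3) and (5.1), its expectation is within $Ch^{1/4}$ of $J_h(\phi)$ for the scheme, and of $J(\Pi_h\phi)$ for the diffusion. Now (5.4) gives the bound on the rewards. Since $J(\Pi_h\phi)\le V$, the bound on $V_h$ follows.

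**Proof of Theorem 2.1(ii).** Let $y^h$ be the linear interpolation of the points $(t_i,y_i)$. By (5.1) and the boundedness of the coefficients,

$$
\sup_{t\le T}|y^h_t-Y_t|\to0\quad\text{in probability, uniformly in }\phi.\tag{5.5}
$$

This remains true if $y^h$ is built from the rounded increments of Section 3.1. Indeed, with probability tending to one no increment is truncated, and the total rounding error is then $O(nh^2)$.

Take a regular policy $(\psi_j)$ with reward at least $V-\delta$. For fixed values of the $U_j'$, define $\phi^h\in\mathcal U_h$ by switching to the action $\psi_j(y^h|_{[0,s_j]},U'_j)$ at time $h\lceil s_j/h\rceil$. Run the regular policy and all the policies $\Pi_h\phi^h$ with the same $(B,W,U')$.

Suppose that their first $j$ actions agree with probability tending to one. Then the paths converge on $[0,s_j]$. By (5.5) and (5.3), the next actions also agree with probability tending to one. By induction, the reward of $\Pi_h\phi^h$, averaged over $U'$, converges to that of the regular policy.

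For every value of $U'$, part (i) gives $V_h\ge J(\Pi_h\phi^h)-C(\kappa_h+h^{1/4})$. Hence $\liminf V_h\ge V-\delta$. Together with the upper bound in (i), this proves $V_h\to V$. The statement about near-optimal policies follows from (i). ∎

**Proof of Corollary 2.1.** Write $Z^h$ and $Z$ for the two records. For Borel $g$ with $|g|\le\|\varphi\|_\infty$, apply (5.4) to $(g-\varphi(\hat X_n))^2$. Uniformly in $g$, we obtain

$$
\mathbb E\big(g(Z^h)-\varphi(X^h_n)\big)^2-\mathbb E\big(g(Z)-\varphi(X_T)\big)^2\to0 .
$$

The first expectation is minimized by $f_h$. Compare $f_h$ with $g=\psi(y^h)$, where $\psi$ is continuous and $|\psi|\le\|\varphi\|_\infty$. By (5.5),

$$
\limsup_{h\to0}\mathbb E\big(f_h(Z)-\varphi(X_T)\big)^2\le\inf_\psi\mathbb E\big(\psi(Y)-\varphi(X_T)\big)^2=\mathbb E\big(\mathbb E[\varphi(X_T)\mid Y]-\varphi(X_T)\big)^2 .
$$

Since $f_h(Z)$ is a function of $Y$, the claim follows by orthogonality. ∎
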